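# On the price of the full-row-rank assumption in distributed primal-dual dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask whether redundant linear equality constraints on a network can be replaced by linearly independent ones without slowing down primal-dual gradient flow dynamics. The given constraints have real coefficients and couple neighboring nodes. A replacement must preserve the feasible set, but it may add dummy variables that it forces to zero. Its cost is its reach in hops times its condition number. We prove that the worst-case increase in cost over networks with $M$ nodes is of exact order $M^{1/4}$. For the lower bound, we construct sparse constraints with $O(M)$ variables per node. On these constraints the dynamics solve the least-norm problem at a rate independent of $M$, whereas every nearest-neighbor full-row-rank replacement of the same norm has rate $O(M^{-1/2})$. A polynomial gap persists with one scalar per node. The upper bound is an existence result that uses linearly many dummy variables. On planar networks and on grids of dimension at most three, the increase in cost is bounded.**

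***Index Terms*— Distributed optimization, fundamental limitations, gradient flow dynamics, primal-dual methods, redundant constraints.**

## I. Introduction

We consider the problem

$$\begin{aligned} \underset{x}{\text{minimize}} \;\; & f(x) \\ \text{subject to} \;\; & Ex - q = 0 \end{aligned} \tag{1}$$

in which $f$ is smooth and strongly convex, $E\in\mathbb{R}^{m\times n}$, and $q\in\mathcal R(E)$. The variables and the constraints are stored at the nodes of a network, and each constraint involves only variables at its own node and at neighboring nodes. When $f$ is separable across nodes, the primal-dual gradient flow dynamics

$$\dot x = -\nabla f(x)-E^Ty,\qquad \dot y = Ex-q \tag{2}$$

can be run by exchanging messages between neighbors.

Dynamics (2) go back to [1]. Standard proofs of their exponential stability, such as [2], [3], take $E$ to have full row rank. This hypothesis was removed for discrete-time methods in [4]. Ozaslan and Jovanović [5] removed it for (2) and obtained a rate governed by the smallest nonzero singular value of $E$; see [6] for multi-block problems. Their motivation was that extracting independent rows from a distributed matrix may require too much communication.

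That argument concerns the effort of *finding* independent constraints. If this were the only obstacle, one offline computation would remove it, and the rank assumption would entail no loss of generality. We therefore ask: *Does a local, well-conditioned system of constraints always admit an equivalent full-row-rank system that is also local and well conditioned? If not, how much must be lost?*

Row selection does not settle this question. Selecting a basis loses at most a polynomial factor in conditioning [7], and spectral sparsification loses only a constant factor but retains redundant rows [8]. A designer, however, is free to write entirely new constraints. Redundancy is known to be necessary for locally testable codes [9], but that result concerns Hamming distance over finite fields.

The closest earlier work is on localized bases of spectral subspaces in mathematical physics. Such bases can be obstructed by topological indices, and for real operators on lattices the first stable obstruction occurs in dimension four [10]–[14]. The subspaces studied there are specified by operators with infinite tails. In the translation-invariant setting, subspaces with a strictly local, well-conditioned generating set cannot carry these indices [15].

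In this paper, we show that the price of full row rank on networks with $M$ nodes is of order $M^{1/4}$ in the worst case, for the replacements and the cost defined in Section II. The lower bound realizes a nonzero index by sparse, strictly nearest-neighbor constraints. The index is a variant of the one in [12]. The upper bound holds on every network and requires neither translation invariance nor bounded degree. It adapts the cutting and pasting method of [16], [17] and combines it with a network decomposition in the sense of [18]. We are not aware of an earlier sharp bound of this kind.

Section II defines equivalent constraints and their cost. Sections III and IV contain the lower and the upper bound. Section V translates the lower bound into convergence rates, and Section VI discusses limitations. Four lemmas are proved in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or the spectral norm. We write $\mathcal R(A)$ and $\mathcal N(A)$ for the range and null space, $\overline\sigma(A)$ and $\underline\sigma(A)$ for the largest and smallest nonzero singular values, and $\kappa(A)=\overline\sigma(A)/\underline\sigma(A)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

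## II. Background

A *network* is a connected undirected graph with $M$ nodes and hop distance $d$. A coordinate space is *placed* if each of its coordinates is assigned to a node. For a matrix $A$ between placed spaces, $\operatorname{reach}(A)$ is the largest distance between the places of the row and the column of a nonzero entry. Multiplication by $A$ or $A^T$ takes $\operatorname{reach}(A)$ rounds of communication, and reach is subadditive under products. We call $A$ *local* if $\operatorname{reach}(A)\le1$. The same terms are used when the places are points of any metric space.

*Definition 1:* A real placed matrix $F$ with $n+p$ columns is *equivalent* to $E$ if its first $n$ columns are placed like those of $E$ and

$$\mathcal N(F)=\mathcal N(E)\times\{0\}. \tag{3}$$

The rows of $F$ and the $p\ge0$ *dummy variables* may be placed anywhere.

If $x_0$ is feasible, then $F(x,x')=F(x_0,0)$ holds exactly when $Ex=q$ and $x'=0$. Adding $\frac12\|x'\|^2$ to the objective gives a strongly convex problem with the same solution as (1). Definition 1 covers deletion, rescaling, and arbitrary recombination of the constraints.

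We measure the *cost* of $F$ by $\operatorname{reach}(F)\,\kappa(F)$. To see why, take the objective $\frac12\|\cdot\|^2$ and allow scalar gains and an augmentation term in (2). Each nonzero singular value $\sigma$ of $F$ then contributes a characteristic polynomial

$$\lambda^2+(\gamma_0+\gamma_1\sigma^2)\lambda+\gamma_2\sigma^2, \qquad \gamma_0,\gamma_2>0,\quad\gamma_1\ge0 . \tag{4}$$

The product of its roots is $\gamma_2\sigma^2$. Hence some mode decays at rate at most $\sqrt{\gamma_2}\,\underline\sigma(F)$, and some eigenvalue has modulus at least $\sqrt{\gamma_2}\,\overline\sigma(F)$. For every tuning, the slowest and the fastest time scales differ by a factor of at least $\kappa(F)$, and each product with $F$ takes $\operatorname{reach}(F)$ rounds.

## III. An Obstruction to Full Row Rank

In this section, we construct constraints whose redundancy cannot be removed cheaply. We assign an integer index to subspaces and show that a matrix of low cost has row and column spaces of equal index. The column space of a full-row-rank matrix has index zero, while the row space of our constraints has index two.

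*Theorem 1:* For every sufficiently large integer $\ell$, there are a network with $M=(24\ell^2+2)^2$ nodes of degree at most 8 and a real local matrix $E$ with the following properties. It has $4M$ variables per node, at most 11 nonzero entries in each row and column, and $\kappa(E)\le C$. Every $F$ that is equivalent to $E$ and has $\operatorname{rank}(F)+j$ rows satisfies

$$\operatorname{reach}(F)\,\kappa(F)\;\ge\;\frac{c\,M^{1/4}}{\sqrt{1+j}} . \tag{5}$$

In particular, every equivalent full-row-rank matrix has cost at least $cM^{1/4}$.

*Proof: Step 1: The network and the index.* Let $\Sigma$ be the grid graph of the integer points on the surface of the cube $[-\ell,\ell]^3$. The network is the Cartesian product $\Sigma\times\Sigma$. Its balls of radius $r\ge1$ contain at most $Cr^4$ nodes.

Let $\omega_\alpha$ be the radial projection of $\alpha\in\Sigma$ onto the unit sphere $S^2$. The hop distance between $\alpha$ and $\beta$ is comparable to $\ell\|\omega_\alpha-\omega_\beta\|$. The Voronoi cell of $\omega_\alpha$ has diameter at most $C/\ell$ and normalized area $\mu_\alpha\le C/\ell^2$.

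For $\omega\in S^2$, define the rank-one projection

$$Q(\omega)=\frac12\begin{bmatrix}1+\omega_3&\omega_1-\mathrm i\omega_2\\ \omega_1+\mathrm i\omega_2&1-\omega_3\end{bmatrix}=\psi(\omega)\psi(\omega)^*$$

where $\psi(\omega)\in\mathbb C^2$ is a unit vector chosen measurably. Direct computation gives

$$|\psi(\omega)^*\psi(\omega')|^2=1-\tfrac14\|\omega-\omega'\|^2,\qquad \overline{Q(\omega)}=O\,(I-Q(\omega))\,O^T \tag{6}$$

where $O$ is the planar rotation by $\pi/2$.

To the node $u=(\alpha,\beta)$ we attach the rank-one projection $Q_u=Q(\omega_\alpha)\otimes Q(\omega_\beta)$ on $\mathbb C^4$. These projections vary slowly:

$$\|Q_u-Q_v\|\le C\,d(u,v)/\ell . \tag{7}$$

For a placed space of dimension $a$, let $\mathbf Q$ be the block-diagonal projection on $\mathbb C^a\otimes\mathbb C^4$ whose $i$th block is $Q_u$, with $u$ the place of the $i$th coordinate. For a subspace $V$, complexified if it is real, let $\nu(V)$ be the number of eigenvalues above $1/2$ of the compression of $\mathbf Q$ to $V\otimes\mathbb C^4$. We set

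$$\operatorname{ind}V=\nu(V)-\dim V .$$

The whole space has index zero. The index is additive over direct sums of placed spaces, and it is unaffected by unitary changes of coordinates within each node.

For a placed matrix $A$, let $\delta(A)=\|\mathbf Q(A\otimes I)-(A\otimes I)\mathbf Q\|$. Lemma 1 in the Appendix shows that

$$\delta(A)\le C\operatorname{reach}(A)\,\|A\|/\ell . \tag{8}$$

It also provides an absolute constant $\varepsilon_0>0$ with the following property. If $A$ is real, has $\operatorname{rank}(A)+j$ rows, and satisfies $\delta(A)\le\varepsilon_0\,\underline\sigma(A)$, then

$$\operatorname{ind}\mathcal R(A^T)=\operatorname{ind}\mathcal R(A),\qquad |\operatorname{ind}\mathcal R(A)|\le Cj\,\frac{\delta(A)^2}{\underline\sigma(A)^2}. \tag{9}$$

*Step 2: A real subspace of index two.* Let $\mathcal S_t\subset(\mathbb C^2)^{\otimes t}$ be the space of symmetric tensors, which has dimension $t+1$, and let $\Pi_t$ be the orthogonal projection onto it. By Lemma 2, for $2\le t\le\ell^2$,

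$$\Big\|(t+1)\sum_\alpha\mu_\alpha Q(\omega_\alpha)^{\otimes t}-\Pi_t\Big\|\le C\sqrt t/\ell . \tag{10}$$

Take $t=\lfloor\eta\ell^2\rfloor$, where the absolute constant $\eta$ is so small that the error in (10) is below $10^{-3}$ for both $t$ and $t+1$. We assume that $\ell$ is large enough for $t\ge10^3$. Define $J:\mathcal S_t\to\mathbb C^\Sigma$ by

$$(J\xi)_\alpha=\sqrt{(t+1)\mu_\alpha}\;\big(\psi(\omega_\alpha)^{\otimes t}\big)^*\xi$$

and let $\Gamma=J\otimes J$. By (10), $\|J^*J-I\|\le10^{-3}$ and $\|\Gamma^*\Gamma-I\|\le3\cdot10^{-3}$.

Let $K$ be the real form of $\Gamma\Gamma^*$, obtained by identifying $\mathbb C$ with $\mathbb R^2$ at each node. It has rank $2(t+1)^2$, and its nonzero singular values lie in $[1/2,2]$. By (6), its $2\times2$ blocks satisfy

$$\|K_{uv}\|\le C\,\mathrm e^{-c\,d(u,v)^2}. \tag{11}$$

Together with (7) and the Schur test, this gives $\delta(K)\le C/\ell$.

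After complexification and a unitary change of coordinates at each node, $\mathcal R(K)$ becomes $\mathcal R(\Gamma)\oplus\mathcal R(\overline\Gamma)$. Up to the order of the tensor factors,

$$(\Gamma\otimes I)^*\,\mathbf Q\,(\Gamma\otimes I)=X\otimes X,\qquad X=(t+1)\sum_\alpha\mu_\alpha Q(\omega_\alpha)^{\otimes(t+1)} .$$

Here $X$ acts on $\mathcal S_t\otimes\mathbb C^2$, which has dimension $2t+2$. By (10), $X$ is within $2\cdot10^{-3}$ of the projection $\Pi_{t+1}$, whose rank is $t+2$. Replacing $\Gamma$ by the isometry $\Gamma(\Gamma^*\Gamma)^{-1/2}$ shows that the compression of $\mathbf Q$ is within $0.1$ of a projection of rank $(t+2)^2$. Hence $\nu(\mathcal R(\Gamma))=(t+2)^2$.

For $\overline\Gamma$, we take complex conjugates and use the second identity in (6). This replaces $X$ by $J^*J\otimes I-X$, which is within $3\cdot10^{-3}$ of the projection $I-\Pi_{t+1}$ of rank $t$. Hence $\nu(\mathcal R(\overline\Gamma))=t^2$, and

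$$\operatorname{ind}\mathcal R(K)=(t+2)^2+t^2-2(t+1)^2=2 . \tag{12}$$

*Step 3: Sparse local constraints.* The matrix $K$ is dense. We now express the equation $K\xi=0$ exactly by local constraints.

For each node $v$, fix a shortest-path spanning tree $\mathcal T_v$ rooted at $v$. For each ordered pair of nodes, introduce variables $z_{vu},s_{uv}\in\mathbb R^2$, both placed at $v$, and write $\xi_v=z_{vv}$. The rows of $E$ are the left-hand sides of

$$z_{vu}-\tfrac18\,z_{vu'}=0\qquad(u\ne v) \tag{13a}$$

$$s_{uv}-\tfrac18\sum_{v'}s_{uv'}-64^{d(u,v)}K_{uv}\,z_{vu}=0 \tag{13b}$$

$$s_{vv}=0 . \tag{13c}$$

In (13a), $u'$ is the parent of $u$ in $\mathcal T_v$. In (13b), $v'$ runs over the children of $v$ in $\mathcal T_u$. All these rows are placed at $v$. Thus $E$ is local, and each row and column has at most 11 nonzero entries.

Let $r$ collect the left-hand sides of (13a) and (13b), and let $T$ be the square local matrix that maps $(z,s)$ to $(\xi,r)$. It is block triangular. Its two diagonal blocks differ from the identity by at most $\sqrt8/8<1/2$ in norm, and its off-diagonal block is bounded because of (11). Hence $\|T\|,\|T^{-1}\|\le C$.

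When $r=0$, we have $z_{vu}=8^{-d(u,v)}\xi_v$ and therefore $s_{uu}=\sum_vK_{uv}\xi_v$. In general, $(s_{uu})_u=K\xi+Gr$ for some matrix $G$ with $\|G\|\le\|T^{-1}\|$. Consequently, up to the order of the rows,

$$E=\begin{bmatrix}I&G\\0&I\end{bmatrix}E_0,\qquad E_0=(K\oplus I)\,T .$$

The nonzero singular values of $E$ and $E_0$ thus lie between two absolute constants, and $\kappa(E)\le C$.

*Step 4: Comparison of indices.* By (8) and the bound on $\delta(K)$, we have $\delta(E_0)\le C/\ell$. Therefore (9) applies to $E_0$ for large $\ell$. Since $E$ and $E_0$ have the same row space, (12) yields

$$\operatorname{ind}\mathcal R(E^T)=\operatorname{ind}\mathcal R(E_0)=\operatorname{ind}\mathcal R(K\oplus I)=2 .$$

If $F$ is equivalent to $E$, then $\mathcal R(F^T)=\mathcal R(E^T)\oplus\mathbb R^p$ by (3), and this space also has index two. Put $\varepsilon=\delta(F)/\underline\sigma(F)$. By (9), either $\varepsilon>\varepsilon_0$ or $2\le Cj\varepsilon^2$. In both cases $\varepsilon\ge c/\sqrt{1+j}$. On the other hand, (8) gives $\varepsilon\le C\operatorname{reach}(F)\kappa(F)/\ell$. Since $\ell\ge cM^{1/4}$, inequality (5) follows. ■

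*Remark 1:* On a single copy of $\Sigma$, the count corresponding to (12) is $(t+2)+t-2(t+1)=0$. Real coefficients pair each complex subspace with its conjugate, and in two dimensions their indices cancel. This is why the construction is four-dimensional. The next theorem shows that no other construction can improve the exponent.

## IV. Removing Redundancy at the Optimal Cost

In this section, we match Theorem 1 on every network and identify networks on which the loss is bounded. We use the following decomposition. A *$(\rho,D)$-coloring* is a partition of the nodes into clusters, each carrying one of four colors. Any two nodes of one cluster are at distance at most $D$, and distinct clusters of the same color are at distance more than $\rho$.

*Theorem 2:* Let $E\neq0$ be a real local matrix with $n$ columns on a network with $M$ nodes. There is an equivalent full-row-rank matrix $F$ with at most $Cn$ dummy variables such that

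$$\kappa(F)\le2,\qquad \operatorname{reach}(F)\le C\,M^{1/4}\,\kappa(E). \tag{14}$$

If the network is planar, or is a grid or a torus of dimension at most three, then the factor $M^{1/4}$ can be dropped.

*Proof:* Normalize $\overline\sigma(E)=1$, and let $\varepsilon\in(0,1)$ be the absolute constant of Lemma 4. A shifted Chebyshev polynomial provides a polynomial $g$ of degree $k\le C\kappa(E)$ such that $g(0)=0$ and $|g-1|\le\min(\varepsilon/2,\,0.01)$ on $[\kappa(E)^{-2},1]$. The matrix $P=g(E^TE)$ then satisfies

$$\mathcal N(P)=\mathcal N(E),\qquad\|P^2-P\|\le\varepsilon,\qquad\operatorname{reach}(P)\le2k .$$

Let $\rho=\lceil64k/\varepsilon\rceil\le C\kappa(E)$ and fix a $(\rho,D)$-coloring. We first construct $F$ with reach at most $D+2\rho$.

At a node $u$, give the cluster $B$ the weight $\max\{0,\,1-2d(u,B)/\rho\}$. At most one cluster of each color has positive weight, and the weights sum to at least one. Dividing them by their sum gives a probability vector $\Phi(u)$ with at most four nonzero entries, and

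$$\|\Phi(u)-\Phi(v)\|_1\le32\,d(u,v)/\rho .$$

The supports of these vectors and their subsets form a simplicial complex $Y$ of dimension at most three. If we place each variable at the image of its node under $\Phi$, the reach of $P$ on $Y$ is at most $64k/\rho\le\varepsilon$. Lemma 4 gives $p\le Cn$ and a matrix $W$ of reach at most one on $Y$ such that

$$\|WW^T-I\|\le0.01,\qquad\|W^TW-P\oplus I_p\|\le0.01 . \tag{15}$$

Define $F=W(P\oplus I_p)$, and let $\Pi$ be the orthogonal projection onto $\mathcal R(E^T)\oplus\mathbb R^p$. By (15), $W$ has full row rank, its singular values are close to one, and $\|W^TW-\Pi\|\le0.02$. The number of rows of $W$ therefore equals $\operatorname{rank}(\Pi)$. Moreover, $F$ vanishes on $\mathcal N(\Pi)$ and $\|F^TF-\Pi\|\le0.05$. It follows that (3) holds exactly, that $F$ has full row rank, and that $\kappa(F)\le2$.

We now return to the network. The original variables keep their nodes. A row or a dummy variable placed at $y\in Y$ is moved to a node $u$ for which the support of $\Phi(u)$ contains that of $y$. Every row and column is then within $\rho/2$ hops of each cluster in the support of its place in $Y$. Two points of $Y$ at distance at most one have intersecting supports. Hence the reach of $W$ on the network is at most $D+\rho$, and $\operatorname{reach}(F)\le D+2\rho$.

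It remains to bound $D$. On any network, Lemma 3 gives $D\le16\rho M^{1/4}$, which proves (14). Planar graphs have $(\rho,C\rho)$-colorings for all $\rho$, even with three colors [20].

For a grid or a torus of dimension at most three, consider each coordinate path or cycle that has at least $4\rho$ nodes. Cut it into a multiple of four arcs, each with between $\rho$ and $2\rho$ nodes, and label the arcs cyclically by the four colors. Give each node a color that is the label of none of its coordinates. A cluster consists of the nodes of one color that are not separated by arcs of that color in any coordinate. This gives $D\le18\rho$. ■

*Remark 2:* Since $g(0)=0$, we can write $F=S(E\oplus I_p)$ with $\operatorname{reach}(S)\le D+2\rho$. The new right-hand side $S(q,0)$ is therefore computed within the same reach.

*Corollary 1:* Consider the infimum of $\operatorname{reach}(F)\kappa(F)/\kappa(E)$ over all full-row-rank matrices $F$ equivalent to $E$. For large $M$, its supremum over all networks with $M$ nodes and all nonzero real local matrices $E$ lies between $cM^{1/4}$ and $CM^{1/4}$.

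*Proof:* The upper bound is Theorem 2. For the lower bound, take the largest network of Theorem 1 with at most $M$ nodes and attach a path to one node to reach exactly $M$ nodes. Collapsing the path onto that node does not increase reach, so (5) still applies. ■

## V. An Example

We illustrate Theorem 1 on the least-norm problem, $f(x)=\frac12\|x\|^2$, which is also the motivating example of [5]. We scale every constraint matrix to have norm one and use dynamics (2). Then (4) becomes $\lambda^2+\lambda+\sigma^2$. For a constraint matrix $F$, the exponential rate of convergence to the equilibrium set is

$$\varrho(F)=\tfrac12\operatorname{Re}\Big(1-\sqrt{1-4\kappa(F)^{-2}}\Big)\in\Big[\tfrac12\kappa(F)^{-2},\;2\kappa(F)^{-2}\Big].$$

For the redundant constraints (13), and for every equivalent full-row-rank matrix $F$, we obtain

$$\varrho(E)\ge c,\qquad \varrho(F)\le\frac{C\operatorname{reach}(F)^2}{\sqrt M}.$$

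With nearest-neighbor communication, the redundant formulation thus converges at a size-independent rate, and every independent one is slower by a factor of at least $c\sqrt M$. To recover a constant rate, an independent formulation must contain constraints that span a fixed fraction of the diameter of the network.

A polynomial gap remains when the nodes hold only scalars. Form a finer network with one node for each of the $n=4M^2$ variables and one for each row of $E$. Join each row to the variables in it, and link all items that shared a node of $\Sigma\times\Sigma$ by a path. This network is connected, has at most $2n$ nodes, and has degree at most 13. The matrix $E$ is local on it, and the natural map onto $\Sigma\times\Sigma$ does not increase distances. Theorem 1 therefore gives

$$\varrho(F)\le C\operatorname{reach}(F)^2\,n^{-1/4}$$

for every equivalent full-row-rank matrix on the finer network.

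## VI. Concluding Remarks

For distributed problems, the full-row-rank assumption is a real restriction. Among reformulations that preserve the feasible set, enforcing it can multiply the cost by a factor of order $M^{1/4}$ even with unlimited offline computation, and no larger factor is ever necessary. Stability results that allow rank deficiency, such as [4]–[6], thus certify performance that the full-rank theory cannot recover through such reformulations. On planar networks and on grids of dimension at most three, the loss is bounded.

The results have three limitations. The proof of Theorem 2 gives neither an algorithm nor explicit constants. It uses dummy variables, and we do not know whether they can be avoided. Finally, Theorem 1 does not cover relaxations that enlarge the feasible set by slack variables not forced to zero.

## Appendix

*Lemma 1:* Statements (8) and (9) hold.

*Proof:* Expand $Q_u$ in a fixed basis of the Hermitian $4\times4$ matrices. By (7), each coefficient is a real $C/\ell$-Lipschitz function $\phi$ on the nodes, which we regard as a diagonal matrix. For unit vectors $\xi$ and $\zeta$, the function $\tau\mapsto\xi^*\mathrm e^{\mathrm i\tau\phi}A\,\mathrm e^{-\mathrm i\tau\phi}\zeta$ is bounded by $\|A\|$ on $\mathbb R$. It is a finite sum of exponentials with frequencies of modulus at most $b=C\operatorname{reach}(A)/\ell$. By Bernstein's inequality, its derivative at zero has modulus at most $b\|A\|$. Thus $\|\phi A-A\phi\|\le b\|A\|$, and summing over the basis gives (8).

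To prove (9), we omit the factors $\otimes I$. Let $U$ be the partial isometry in the polar decomposition of $A$, and let

$$H=\frac1{\underline\sigma(A)}\begin{bmatrix}0&A\\A^T&0\end{bmatrix}.$$

Fix a smooth odd function $\chi$ that equals one on $[1,\infty)$. The off-diagonal blocks of $\chi(H)$ are $U$ and $U^T$. Since $\chi'$ is smooth and compactly supported, there is an integrable function $w$ with $\chi(s)=\int w(\tau)(\mathrm e^{\mathrm i\tau s}-1)/(\mathrm i\tau)\,\mathrm d\tau$. The commutator bound $\|[\mathbf Q,\mathrm e^{\mathrm i\tau H}]\|\le|\tau|\,\|[\mathbf Q,H]\|$ gives

$$\theta:=\delta(U)\le C\,\delta(A)/\underline\sigma(A).$$

Choose $\varepsilon_0$ so that $\theta\le0.1$.

Let $\Pi$ be either $U^TU$ or $I-UU^T$. Then $\|[\mathbf Q,\Pi]\|\le2\theta$, and $B=\Pi\mathbf Q\Pi$ satisfies

$$\|B-B^2\|=\|\Pi\mathbf Q(I-\Pi)\mathbf Q\Pi\|\le4\theta^2 .$$

Every eigenvalue of $B$ is therefore within $8\theta^2$ of zero or one.

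For $\Pi=U^TU$, we have $\|U^T\mathbf QU-B\|=\|U^T(\mathbf QU-U\mathbf Q)\Pi\|\le\theta$. The two matrices thus have equally many eigenvalues above $1/2$. They represent the compressions of $\mathbf Q$ to $\mathcal R(A)$ and $\mathcal R(A^T)$, which proves the equality in (9).

For $\Pi=I-UU^T$, the compression to $\mathcal R(A)^\perp$ has $4j$ eigenvalues. Its trace is $j$, because every $Q_u$ has trace one. Hence $|\operatorname{ind}\mathcal R(A)^\perp|\le32j\theta^2$. Finally, $\mathbf Q$ is within $2\theta$ of the direct sum of its compressions to $\mathcal R(A)$ and $\mathcal R(A)^\perp$. The indices of these two subspaces therefore sum to zero. ■

*Lemma 2:* Estimate (10) holds for $2\le t\le\ell^2$.

*Proof:* Equip $S^2$ with normalized area, and define $U:(\mathbb C^2)^{\otimes t}\to L^2(S^2)$ by $(U\xi)(\omega)=\sqrt{t+1}\,(\psi(\omega)^{\otimes t})^*\xi$. The action of $SU(2)$ on $\mathcal S_t$ is irreducible, so Schur's lemma and a comparison of traces give $U^*U=\Pi_t$.

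For $\omega$ in the cell of $\omega_\alpha$, let $\tilde\psi(\omega)$ be the unit multiple of $\psi(\omega_\alpha)$ for which $\tilde\psi(\omega)^*\psi(\omega)\ge0$. Define $\tilde U$ from $\tilde\psi$ as $U$ was defined from $\psi$. The weighted sum in (10) equals $\tilde U^*\tilde U$, so it suffices to prove that $\|\tilde U-U\|\le C\sqrt t/\ell$.

We have $\tilde U-U=(\tilde U-U)U^*U$. The operator $(\tilde U-U)U^*$ has the kernel $(t+1)(\tilde a^t-a^t)$, where $a=\psi(\omega)^*\psi(\omega')$ and $\tilde a=\tilde\psi(\omega)^*\psi(\omega')$. The component of $\tilde\psi(\omega)-\psi(\omega)$ along $\psi(\omega)$ is $O(\ell^{-2})$, and the orthogonal component is $O(\ell^{-1})$. With $r=\|\omega-\omega'\|$, relation (6) and $t\le\ell^2$ give

$$|\tilde a-a|\le C\ell^{-1}(\ell^{-1}+r),\qquad\max(|a|,|\tilde a|)^{t-1}\le C\mathrm e^{-ctr^2}.$$

The kernel is thus bounded by $Ct^2\ell^{-1}(\ell^{-1}+r)\mathrm e^{-ctr^2}$. The integral of this bound in either variable is at most $C(t/\ell^2+\sqrt t/\ell)\le C\sqrt t/\ell$. The Schur test completes the proof. ■

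The next proof uses the minimal-separator idea of Papasoglu [19].

*Lemma 3:* For every integer $\rho\ge1$, a network with $M$ nodes has a $(\rho,16\rho M^{1/4})$-coloring.

*Proof:* Join all pairs of nodes at distance at most $\rho$, and measure distances in this new graph. Let $r=\lfloor M^{1/4}\rfloor+1$. Call a set of nodes *fine* if any two nodes in the same component of the subgraph it induces are at distance at most $8r$. It suffices to partition the nodes into four fine sets, whose components will be the clusters.

Let $X_0$ be the set of all nodes. For $i=1,\dots,4$, let $X_i$ be a smallest subset of $X_{i-1}$ such that $X_{i-1}\setminus X_i$ is fine. We show that $X_4$ is empty.

Fix a node $v$, and let $B_s$ and $S_s$ be the ball and the sphere of radius $s\le4r$ around it. Replace $X_i\cap B_s$ by $X_{i-1}\cap S_s$. The complement in $X_{i-1}$ remains fine, because each of its components lies either in $B_{s-1}$ or in an old component. Minimality gives $|X_i\cap B_s|\le|X_{i-1}\cap S_s|$. Summing over $(4-i)r<s\le(5-i)r$ yields

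$$r\,|X_i\cap B_{(4-i)r}|\le|X_{i-1}\cap B_{(5-i)r}| .$$

Hence $r^4|X_4\cap\{v\}|\le M<r^4$, and $v\notin X_4$. ■

The last lemma is a finite and uniform version of the triviality of real systems in dimensions up to three; compare [11], [13]. Its proof follows the scheme of [16], [17]. Simplicial complexes carry the $\ell^1$ distance between barycentric coordinates.

*Lemma 4:* There are absolute constants $\varepsilon\in(0,1)$ and $C$ with the following property. Let $P$ be a real symmetric $n\times n$ matrix, placed on a finite simplicial complex of dimension at most three, with $\operatorname{reach}(P)\le\varepsilon$ and $\|P^2-P\|\le\varepsilon$. Then (15) holds for some $p\le Cn$ and some real placed matrix $W$ of reach at most one whose first $n$ columns are placed like those of $P$.

*Proof:* We use the following standard facts about the groups $KO_k$, $k\in\mathbb Z$, of real $C^*$-algebras.

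**(K1)** They commute with directed limits and have a long exact sequence for each closed ideal. In particular, if $\mathcal A=\mathcal I+\mathcal I'$ for closed ideals $\mathcal I$ and $\mathcal I'$, then

$$KO_k(\mathcal I)\oplus KO_k(\mathcal I')\to KO_k(\mathcal A)\to KO_{k-1}(\mathcal I\cap\mathcal I')$$

is exact. For unital $\mathcal A$, $KO_0(\mathcal A)$ is the Grothendieck group of projection matrices over $\mathcal A$ [21].

**(K2)** A sum of homomorphisms with orthogonal ranges induces the sum of the induced maps. The induced map is unchanged if a homomorphism is conjugated by a partial isometry in the multiplier algebra whose initial projection acts as the identity on the range of the homomorphism [21]; see also [16].

**(K3)** For unital $\mathcal A$, the groups $KO_{-1}$, $KO_{-2}$, and $KO_{-3}$ consist of the stable homotopy classes of, respectively, symmetric unitary matrices over $\mathcal A\otimes\mathbb C$, unitary matrices over $\mathcal A\otimes\mathbb H$ with square $-I$, and unitary matrices over $\mathcal A\otimes\mathbb H$ [22]. Here $\mathbb H$ denotes the quaternions.

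Suppose that the lemma is false. Then for each $i\ge2$ there is a matrix $P_i$ of size $n_i$, placed on a complex $Y_i$, for which the statement fails with $\varepsilon=1/i$ and $C=2^i$.

*Step 1: An algebra of sequences.* Let $Z=(Z_i)$ be a sequence of closed subsets of finite complexes. Let $\mathcal K_i$ be the algebra of compact operators on the real Hilbert space with orthonormal basis indexed by $Z_i\times\mathbb R$. The first index is the place of a basis vector, and the second is a label.

Call a bounded sequence of operators $T_i\in\mathcal K_i$ *admissible* if $\operatorname{reach}(T_i)\to0$ and, for some $b$, each $T_i$ has at most $i^bn_i$ nonzero rows and columns. Let $\mathcal A(Z)$ be the closure of the admissible sequences in the quotient $\prod\mathcal K_i/\bigoplus\mathcal K_i$, whose norm is $\limsup\|T_i\|$. Write $h_k(Z)=KO_k(\mathcal A(Z))$.

The algebra $\mathcal A(Z)$ is the directed limit of its unital corners $\Delta\mathcal A(Z)\Delta$, where $\Delta$ runs over the admissible sequences of diagonal projections.

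*Step 2: Homotopy invariance.* Consider maps $g_i:Z_i\to Z_i'$ that increase distances by at most a fixed factor plus $o(1)$. We can send the basis vectors at $z$ to basis vectors at $g_i(z)$, using labels to keep this assignment injective. Conjugation by the resulting isometries defines a homomorphism $\mathcal A(Z)\to\mathcal A(Z')$.

Two such choices, for maps whose uniform distance tends to zero, are conjugate by partial isometries that move basis vectors by $o(1)$. These partial isometries are multipliers. By (K2), both choices induce the same map on $h_k$.

Now let $g_i(\cdot,\tau)$, $\tau\in[0,1]$, be a homotopy that is Lipschitz in both arguments, uniformly in $i$. At index $i$, let $\varphi_a$ be the conjugation associated with $g_i(\cdot,a/i)$ for $a=0,\dots,i$, chosen with mutually orthogonal ranges. The sums $\varphi_0+\dots+\varphi_{i-1}$ and $\varphi_1+\dots+\varphi_i$ preserve admissibility. They are conjugate by a shift that moves basis vectors by $O(1/i)$. Applying (K2) and cancelling the common summand $\varphi_1+\dots+\varphi_{i-1}$ shows that the two ends of the homotopy induce the same map on $h_k$.

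*Step 3: Dimension zero.* Suppose that the $Z_i$ are zero-dimensional complexes. Admissible sequences are then eventually block diagonal. Each corner of $\mathcal A(Z)$ has the form $\prod\mathcal B_i/\bigoplus\mathcal B_i$, where $\mathcal B_i$ is a finite direct sum of real matrix algebras.

A symmetric complex unitary matrix equals $\mathrm e^{\mathrm iH}$ with $H$ real symmetric and $\|H\|\le\pi$. A quaternionic unitary matrix is the exponential of a skew-Hermitian matrix of norm at most $\pi$. Quaternionic unitary matrices of a given size with square $-I$ are unitarily conjugate. In each of the three sets in (K3), formed over $\mathcal B_i$, every element is therefore joined to the base point by a path with an absolute Lipschitz constant. It follows that $KO_k(\prod\mathcal B_i)=0$ for $k=-1,-2,-3$.

The map $KO_{k-1}(\bigoplus\mathcal B_i)\to KO_{k-1}(\prod\mathcal B_i)$ is injective, as is seen by projecting onto the factors. By (K1), we conclude that $h_k(Z)=0$ for $k=-1,-2,-3$.

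*Step 4: Induction on the dimension.* Let $Y$ be a sequence of complexes of dimension at most $e\le3$, and let $Y^0$ be the sequence of their vertex sets. We claim that

$$h_k(Y)=0\ \text{ for }e-3\le k\le-1,\qquad h_0(Y^0)\to h_0(Y)\ \text{ is onto}. \tag{16}$$

Step 3 settles $e=0$. For $e\ge1$, let $\lambda(y)$ be the $(e+1)$th largest barycentric coordinate of $y$, and set

$$Z=\{\lambda\ge1/(2e+2)\},\qquad Z'=\{\lambda\le1/(2e+2)\}.$$

The set $Z$ is a union of uniformly separated half-size copies of the $e$-simplices, and it contracts linearly onto their barycenters. The set $Z\cap Z'$ is the union of the boundaries of these copies. It is uniformly bi-Lipschitz equivalent to a complex of dimension at most $e-1$. The set $Z'$ retracts onto the $(e-1)$-skeleton through the uniformly Lipschitz homotopy

$$y\mapsto\frac{(y-\tau\lambda(y)\mathbf 1)_+}{1-\tau(e+1)\lambda(y)},\qquad\tau\in[0,1].$$

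Let $\mathcal I(Z)\subset\mathcal A(Y)$ be the closure of the admissible sequences supported within distance $o(1)$ of $Z$. It is an ideal, and it is the directed limit of the algebras of the $o(1)$-neighborhoods of $Z$. Step 2, applied to nearest-point maps, gives $KO_k(\mathcal I(Z))=h_k(Z)$. The same holds for $Z'$ and for $Z\cap Z'$.

Splitting rows shows that $\mathcal A(Y)=\mathcal I(Z)+\mathcal I(Z')$. The intersection of two closed ideals is the closed span of their products. A point within $o(1)$ of both $Z$ and $Z'$ is within $o(1)$ of $Z\cap Z'$. Hence $\mathcal I(Z)\cap\mathcal I(Z')=\mathcal I(Z\cap Z')$, and (K1) gives the exact sequence

$$h_k(Z)\oplus h_k(Z')\to h_k(Y)\to h_{k-1}(Z\cap Z').$$

For $e-3\le k\le0$, the group on the right vanishes by induction. If also $k\le-1$, the two groups on the left vanish by Steps 2 and 3 and by induction. For $k=0$, the inclusion of $Z$ is homotopic to a map into $Y^0$, and the inclusion of $Z'$ is homotopic to a map into the $(e-1)$-skeleton. This proves (16).

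*Step 5: Conclusion.* The sequence $(P_i)$ defines a projection $P\in\mathcal A(Y)$. Every projection over a corner of $\mathcal A(Y^0)$ lifts to projections over the algebras $\mathcal B_i$, and is thus equivalent to a diagonal one. By (16), there are admissible diagonal projections $\Delta_1,\Delta_2$ with $[P]+[\Delta_1]=[\Delta_2]$.

Hence $P\oplus\Delta_1\oplus G$ is equivalent to $\Delta_2\oplus G$ for some projection $G$ over a corner of $\mathcal A(Y)$. Adding the complement of $G$ in that corner to both sides, we may take $G$ to be diagonal. We obtain a partial isometry $W$ and admissible diagonal projections $\Delta,\Delta'$ with

$$W^TW=P\oplus\Delta,\qquad WW^T=\Delta' .$$

Approximate $W$ within $10^{-3}$ by an admissible sequence $(W_i)$. Keep only the rows of $W_i$ selected by $\Delta'_i$, and only the columns of $P_i$ and those selected by $\Delta_i$. For large $i$, the resulting matrix has reach at most one and satisfies (15) with $p=\operatorname{rank}(\Delta_i)\le i^bn_i\le2^in_i$. This contradicts the choice of $P_i$. ■
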